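# A Sharp Law of Robustness for Gradient-Trained Random Features and Neural Tangent Kernels at Polynomial Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

According to the universal law of robustness of Bubeck and Sellke, about $Nd$ parameters are needed to fit $N$ noisy samples in dimension $d$ smoothly. Bombari, Kiyani and Mondelli showed that this many need not suffice: the minimum-norm random features interpolator has diverging sensitivity at a typical test point, provided that $N\ll d^{3/2}$ and that the activation has a linear component. We lift the restrictions on the sample size, the activation and the training rule. Let $p$ be the number of parameters, let $\ell$ be any degree present in the Hermite expansion of the activation, and set $D=\min(p,d^\ell)$. For random features and the neural tangent kernel (NTK), with Lipschitz concentrated data and $N\le cD$, we prove that *every* predictor in the span of the training features that fits below the noise level has sensitivity $\Omega(\sqrt{Nd/D})$ at most test points. This covers gradient training with any loss and stopping time, and we show that the rate is attained. A second bound covers near-interpolators with $N\gtrsim d^\ell$. Finally, we sharpen the NTK upper bound of Bombari, Kiyani and Mondelli, and we show that it needs neither an even activation nor a width of order $d$.

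## 1 Introduction

Small perturbations of the input can change the output of an accurate neural network, and a recent line of work relates this fragility to the size of the model. Bubeck and Sellke [7], following [6], proved that a model with $p$ parameters that fits $N$ samples in dimension $d$ below the noise level has Lipschitz constant at least of order $\sqrt{Nd/p}$, up to logarithms. Their law does not say whether a *trained* model becomes robust once $p\gg Nd$.

Bombari, Kiyani and Mondelli [5] studied this question through the *sensitivity* $\|z\|\,\|\nabla f(z)\|$ at a fresh test point $z$. Their main theorem states that the minimum-norm interpolator of a random features (RF) model has sensitivity $\Omega(N^{1/6})$, however wide the model is. It requires a smooth activation $\phi$ with $\mathbb E\phi'(\rho)\ne0$ for $\rho\sim\mathcal N(0,1)$, and it requires $N\log^3N=o(d^{3/2})$. Relaxing the last condition is posed there as an open problem. The theorem also concerns a single estimator, so another loss, a penalty or early stopping might avoid its conclusion. We therefore ask:

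*How many of its parameters can a gradient-trained model use to become robust?*

**Main contribution.** We keep the data assumption of [5] and treat RF and NTK together. Call $\ell\geq1$ *active* if the $\ell$-th Hermite coefficient of $\phi$ is non-zero.

- The answer is at most $D=\min(p,d^\ell)$, for any active $\ell$ with $N\le cD$. Simultaneously for all predictors in the span of the training features that fit below the noise level, the sensitivity is $\Omega(\sqrt{Nd/D})$ at most test points (Theorem 1(a)). This rate is attained for every data distribution that we allow (Theorem 5).
- For $p\gg N$, the minimum-norm solution has squared sensitivity $\Omega(d\min(N/d^\ell,d^\ell/N))$ for every active $\ell$. The case $\ell=1$ contains the main theorem of [5] and extends non-robustness to $N\ll d^2$. If all degrees are active, non-robustness holds at every polynomial sample size.
- For the NTK with $\mathbb E\phi'(\rho)=0$ and $N\le c\min(p,d^2)$, the interpolator has sensitivity $O(\sqrt{N/k+N/d})$, with no upper limit on the width $k$ (Theorem 6). This is tight when degree 2 is active.

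Two ideas drive the lower bounds.

- We stack the interaction matrix of [5] over about $1+N/d$ test points. A predictor that is flat on a set of non-negligible measure is flat at many of these points, and this imposes too many linear constraints for it to fit the noise.
- The kernel enters only through its trace. Hence we need no spectral analysis of the kernel, and not even its invertibility.

## 2 Related work

**Laws of robustness.** The law of [7] has been extended beyond isoperimetry [20, 24] and to two-layer networks with arbitrary weights [22]. These results bound the Lipschitz constant, which may be large because of a set of tiny measure.

**Random features and NTK.** The closest works are [5] and Dohmatob [8]. To our knowledge, [5] has the best bounds on the sensitivity at a typical point; see the recent account in [20]. The idea of treating all predictors in the span of the training features is due to [8]. That paper bounds the *mean square* of the gradient, mainly for infinite width with $N<d$ and for finite width with $k\asymp d$, and it observes multiple descent numerically. Our bounds hold pointwise, and they reach the regimes where higher degrees matter. Hao and Zhang [10] show that benign overfitting harms robustness in linear models, and in NTK models with $d\gg N$. Adversarial training of random features is analyzed in [11], and non-parametric interpolators in [19].

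**Polynomial scaling.** The role of the thresholds $N\asymp d^\ell$ in the test error is well understood [9, 16, 17]. We borrow from this literature the separation of low and high degrees, and the ratios $N/d^\ell$ and $d^\ell/N$ already appear in the variance bounds of [16]. The smallest NTK eigenvalue is bounded in [4, 18], and our upper bound adapts the argument of [4].

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $s_1(B)\ge s_2(B)\ge\cdots$ for the singular values of a matrix $B$, and $B^+$ for its pseudo-inverse. The constants $c,C>0$ never depend on $N,d,k$. They may depend on the activation, on the constants in the assumptions, and on the quantities fixed in a statement. We write $\Omega_{\mathbb P}$ and $O_{\mathbb P}$ for bounds in probability.

**Models.** Let $W\in\mathbb R^{k\times d}$ have i.i.d. rows $w_l\sim\mathcal N(0,I/d)$. We consider predictors $f(x)=\langle\theta,\Phi(x)\rangle$, where
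$$\Phi(x)=k^{-1/2}\,\sigma(Wx)\otimes(x/\sqrt d)^{\otimes r}\in\mathbb R^p,\qquad p=kd^r .$$
The RF model [21] has $r=0$ and $\sigma=\phi$. The NTK model [12] has $r=1$ and $\sigma=\phi'$. The feature maps in [5] differ from these by a rescaling and, for the NTK, a duplication, neither of which changes the predictors below. Let $K(x,z)=\langle\Phi(x),\Phi(z)\rangle$, and let $K$ also denote the kernel matrix of the training inputs $X=(x_1,\dots,x_N)$.

**Gradient-trained predictors.** Define
$$\mathcal F=\Big\{\textstyle\sum_{i=1}^N\alpha_iK(x_i,\cdot):\alpha\in\mathbb R^N\Big\}.$$
For any loss that depends on $f(X)=(f(x_i))_{i\le N}$, the gradient in $\theta$ is a linear combination of the $\Phi(x_i)$. Starting from zero, gradient descent therefore stays in $\mathcal F$, with any step sizes, mini-batches, momentum, weight decay and stopping rule. The class also contains all $\ell_2$-penalized minimizers. Given labels $Y$, the estimator studied in [5] is the minimum-norm least squares solution $f^*\in\mathcal F$, which has $\alpha=K^+Y$.

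**Sensitivity.** As in [5], we set $\mathcal S_f(z)=\|z\|\,\|\nabla f(z)\|$. This is the first-order change of the output per unit of relative perturbation. A predictor is regarded as robust if $\mathcal S_f(z)=O(1)$.

## 4 Main Result for Random Features and NTK

**Assumption 1 (Data distribution).** The inputs $x_1,\dots,x_N$ and the test point $z$ are i.i.d. from $P_X$ and independent of $W$. Under $P_X$ we have $\|x\|=\sqrt d$ and $\mathbb Ex=0$. Every 1-Lipschitz function $\varphi$ satisfies $\mathbb P(|\varphi(x)-\mathbb E\varphi(x)|>s)\le2e^{-cs^2}$.

This is Assumption 1 of [5]. It requires neither isotropy nor independent coordinates.

**Assumption 2 (Activation function).** The function $\sigma$ is Lipschitz.

For RF this admits the ReLU, which the smoothness conditions of [5] exclude. In both models, degree 1 is active exactly when $\mathbb E\phi'(\rho)\neq0$.

**Assumption 3 (Noisy labels).** We have $Y=g(X)+\epsilon$, with $g$ arbitrary. The noise $\epsilon$ is independent of $(X,W,z)$. Its entries are independent, centered and uniformly sub-Gaussian, with variance $\varepsilon^2>0$.

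**Theorem 1.** *Let Assumptions 1–3 hold, for either model. Fix an active degree $\ell$ and $\gamma,\delta\in(0,1)$, and set $D=\min(p,d^\ell)$. There are constants $c_0,c,C>0$ such that, if $\min(N,d,k)\ge C$, the following holds with probability at least $1-\delta$ over $W,X,\epsilon$.*

*(a) If $N\le c_0D$, then $f^*$ and every $f\in\mathcal F$ with $\|f(X)-Y\|^2\le(1-\gamma)\varepsilon^2N$ satisfy*
$$\mathbb P_z\Big(\mathcal S_f(z)\ge c\sqrt{Nd/D}\Big)\ge1-\delta .$$

*(b) If $N>c_0d^\ell$ and $p\ge d^\ell$, then $f^*$ and every $f\in\mathcal F$ with $\|f(X)-Y\|^2\le c\,d^\ell$ satisfy*
$$\mathbb P_z\Big(\mathcal S_f(z)\ge c\sqrt{d^{\ell+1}/N}\Big)\ge1-\delta .$$

*Furthermore, there is a choice of $c_0,c,C$ not depending on $\delta$ for which, if also $p\ge Cd^\ell$, these statements hold with*
$$\delta=\exp\big(-c\min(N,d,p/d^\ell)\big).$$

In words, once $d^\ell\gg N$ for an active degree $\ell$, the lower bound stops decreasing at $p=d^\ell$, whatever the training rule.

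**Beyond the $d^{3/2}$ barrier.** Let $N,d,k\to\infty$ with $p/N\to\infty$. For each active $\ell$, one of (a) and (b) applies, so
$$\mathcal S_{f^*}(z)^2=\Omega_{\mathbb P}\Big(d\,\min\Big(\frac N{d^\ell},\frac{d^\ell}N\Big)\Big).\tag{4.1}$$
For $\ell=1$, the sensitivity is at least of order $\min(\sqrt N,d/\sqrt N)$. This diverges whenever $N\ll d^2$, and it is at least $N^{1/6}$ for $N\le d^{3/2}$. The rate $d/\sqrt N$ also appears inside the proof in [5], within the range treated there. Under the assumptions of [5] we have $k\gg d\log^4d$, so the last part of Theorem 1 recovers their failure probability $\exp(-c\log^2N)$ as well.

If the degrees $1,\dots,L$ are active, then (4.1) gives
$$\mathcal S_{f^*}(z)=\Omega_{\mathbb P}\big(\min(\sqrt N,d^{1/4})\big)\qquad\text{for all }N\le d^{L+1/2}.$$
The bound rises to $\sqrt d$ at $N\asymp d,d^2,\dots,d^L$. For ReLU or softplus features we can take $L=2$. For $\phi(u)=\max(u-u_0,0)$ with $u_0$ transcendental, every $L$ is allowed, because the coefficient of degree $\ell\ge2$ is a non-zero multiple of $\mathrm{He}_{\ell-2}(u_0)$.

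**Impact of the training rule.** Suppose that all degrees are active, that $N=d^a$ with $a$ not an integer, and that $p\gg N$. By (a), every predictor in $\mathcal F$ that fits a fixed fraction below the noise level has sensitivity at least of order $d^{(a-\lfloor a\rfloor)/2}$. No choice of loss, penalty, stopping time or width prevents this.

### 4.1 Outline of the Argument of Theorem 1

Let $G(x,z)=\nabla_zK(x,z)$. For a tuple of test points $Z=(z_j)_{j\in I}$, define
$$\xi_Z(x)=\sqrt{D/|I|}\;\big(G(x,z_j)\big)_{j\in I}\in\mathbb R^{|I|d}.$$
The *stacked interaction matrix* $J_Z$ has rows $\xi_Z(x_1),\dots,\xi_Z(x_N)$. Let $H_{Z,m}$ be the Gram matrix of $m$ independent copies of $\xi_Z(x)$, with $W$ and $Z$ fixed. For $b>0$, put
$$\Delta_m(Z)=\frac1m\,\mathbb E_X\operatorname{tr}\big[b\,(H_{Z,m}+bI)^{-1}\big].$$
With $\eta=\gamma/8$, we call $Z$ *good* (for $m$ and $b$) if $\Delta_m(Z)\le\eta/2$.

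**Step 1. A predictor that fits the noise is not flat on a good tuple.**

**Theorem 2.** *Fix constants $b,C_1>0$. Fix $W$, an integer $m\le N$ and a good tuple $Z$. Outside an event of probability $Ce^{-cm}$ over $X,\epsilon$, the bound $\operatorname{tr}K\le C_1N$ implies the following.*

*(a) If $m=N$, then $f^*$ and every $f\in\mathcal F$ with $\|f(X)-Y\|^2\le(1-\gamma)\varepsilon^2N$ satisfy $\max_j\mathcal S_f(z_j)^2\ge cNd/D$.*

*(b) If $|I|d\le C_1m$, then $f^*$ and every $f\in\mathcal F$ with $\|f(X)-Y\|^2\le\varepsilon^2m/64$ satisfy $\max_j\mathcal S_f(z_j)^2\ge c\,dm^2/(ND)$.*

*Proof sketch.* The stacked gradient of $f$ is proportional to $(K^+J_Z)^\top f(X)$. The trace bound transfers large singular values from $J_Z$ to $K^+J_Z$, and the noise has a large component along the corresponding singular vectors. See Appendix C.1. ∎

It remains to find good tuples. Let $\ell_-$ be the largest active degree below $\ell$, or $0$ if there is none, and put $q=2d^{\ell_-}$. In the next two steps $A\geq1$ is a fixed constant and
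$$q\le Am,\qquad m\le c_0D,\qquad M=\lceil C_0(1+m/d)\rceil,\qquad Z\sim P_X^{\otimes M}.\tag{4.2}$$

**Step 2. In wide models, bad tuples are exponentially rare.**

**Theorem 3.** *There are constants $b,c_0,C_0,C_*$ with the following property. Suppose that (4.2) holds and that $n_0=\min(d,p/d^\ell)\ge C_*$. With probability at least $1-2e^{-cn_0}$ over $W$,*
$$\mathbb P_Z(Z\text{ is not good})\le e^{-cn_0M}.$$

*Proof sketch.* Up to a part of low rank, $G(x,z)$ is close to a multiple of $(x\cdot z)^{\ell-1}x$. For this function, half of the tuples are good. Concentration of measure places almost every tuple near that half. See Appendix C.2. ∎

**Step 3. In narrow models, all large sub-tuples are good.**

**Theorem 4.** *Fix $C_*\ge1$ and $\delta\in(0,1)$. There are constants $b,c_0$ and $C_0\ge8/\delta$ with the following property. Suppose that (4.2) holds, that $p\le C_*d^\ell$, and that $\min(d,k)$ is large enough. With probability at least $1-\delta/2$ over $W$,*
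$$\mathbb P_Z(\text{every sub-tuple of $Z$ with at least $\delta M/2$ points is good})\ge3/4 .$$

*Proof sketch.* Here the finite-width fluctuation of $G$ supplies the rank. We correlate it with an explicit Hermite test vector, which puts little mass on any subspace of dimension $O(m)$. See Appendix C.3. ∎

Appendix C.4 combines the three steps by Fubini's theorem.

## 5 Matching Upper Bounds

We first show that Theorem 1(a) cannot be improved, and that its restriction to $\mathcal F$ is needed.

**Theorem 5.** *Let Assumptions 1–3 hold with $g=0$, and fix an active degree $\ell$. There is a data-dependent $f\in\mathcal F$ with*
$$\frac1N\mathbb E\|f(X)-Y\|^2\le C\Big(\frac{d^{\ell_-}}N+\frac ND+\frac1k\Big),\qquad\mathbb E\,\mathcal S_f(z)^2\le C\,\frac{Nd}D .$$
*There is also a predictor $\langle\theta,\Phi(\cdot)\rangle$, not necessarily in $\mathcal F$, that satisfies these bounds without the term $d^{\ell_-}/N$.*

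Thus, for pure-noise labels, $k\to\infty$ and $d^{\ell_-}\ll N\ll D$, the least typical sensitivity of a predictor in $\mathcal F$ that fits below the noise level has order exactly $\sqrt{Nd/\min(p,d^\ell)}$.

**Robust predictors that gradient training misses.** Let $\phi$ be non-polynomial, let $N$ be polynomial in $d$, and let $p\ge Nd$. Apply the second part of Theorem 5 with a large active degree. It shows that the model contains a predictor with vanishing training error and sensitivity $O_{\mathbb P}(1)$. If $d^{\ell-1}\ll N\ll d^\ell$ for some active $\ell$, Theorem 1 shows that no such predictor lies in $\mathcal F$.

Our second upper bound concerns the NTK interpolator with arbitrary labels.

**Theorem 6.** *Consider the NTK model under Assumptions 1 and 2, with $\phi$ non-constant and $\mathbb E\phi'(\rho)=0$. Suppose that $N\le c\min(p,d^2)$. With probability at least $1-CNe^{-c\min(k,\sqrt d)}-Ce^{-c\sqrt N}$ over $W,X$, the matrix $K$ is invertible and, for all $Y\in\mathbb R^N$ and $s\ge1$,*
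$$\mathbb P_z\Big(\mathcal S_{f^*}(z)>Cs\|Y\|\sqrt{1/k+1/d}\Big)\le4e^{-s^2}.$$

Both theorems are proved in Appendix D.

**Comparison with the earlier NTK bound.** Take $\|Y\|^2=O(N)$. For even $\phi$ and $k=O(d)$, the bound of [5] is $O(\log k\,(1+\sqrt{N/k})\sqrt{N/k})$, and the case $k\gg d$ is left open. Theorem 6 removes the first two factors and covers that case. If degree 2 is active and the labels are noisy, Theorem 1(a) gives the matching lower bound $\sqrt{N/k+N/d}$. The benefit of width then stops at $k\asymp d$.

**Impact of the activation function.** It is conjectured in [5] that evenness may be essential for robustness. Our results identify a weaker condition. For noisy labels and $1\ll N=O(\min(k,d))$, the NTK interpolator is robust if and only if $\mathbb E\phi'(\rho)=0$. The odd function $\phi(u)=\sin u-e^{-1/2}u$ satisfies this condition.

## 6 Conclusions

For gradient-trained RF and NTK models, the parameter count in the law of robustness should be replaced by $\min(p,d^\ell)$. The resulting law holds at typical test points, for all Lipschitz concentrated data, and its rate is attained. We have not proved a matching upper bound for Theorem 1(b). Our results also do not cover methods that leave the span of the training features, such as adversarial training, coordinate-wise preconditioning and feature learning. Theorem 5 shows that there is room for such methods to do better.

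## A Additional Notations and Remarks

Throughout, $x,x',z,z'$ lie on the sphere of radius $\sqrt d$. When random, they are independent with law $P_X$. We write $\hat x=x/\sqrt d$, $t=t(x,z)=x\cdot z/d$, and $w\sim\mathcal N(0,I/d)$.

Let $h_j$ be the orthonormal Hermite polynomials, and expand $\sigma=\sum_j\mu_jh_j$. Put $a_n=\mu_{n-r}^2$, with $\mu_{-1}=0$. A degree $n\ge1$ is active exactly when $a_n>0$. For a function $\psi(w)$ with values in a Hilbert space, we write
$$\Sigma[\psi]=k^{-1/2}\sum_{l=1}^k\big(\psi(w_l)-\mathbb E_w\psi\big).$$

We use the following standard facts.

- **(F1)** By Assumption 1, $\|x\cdot v\|_{L^s}\le C_s\|v\|$ for fixed $v$. In particular, $\|t\|_{L^s}\le C_sd^{-1/2}$.
- **(F2)** We have $\mathbb E_w\,h_i(w\cdot x)h_j(w\cdot z)=\mathbf 1_{i=j}\,t^j$. For polynomials of bounded degree in Gaussian variables, the $L^s$ norm is at most $C_s$ times the $L^2$ norm [13].
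- **(F3)** For $s\geq2$, $\mathbb E\|\Sigma[\psi]\|^s\le C_s\mathbb E\|\psi\|^s$. If $\|\psi\|$ has bounded sub-exponential norm, then $\mathbb P(\|\Sigma[\psi]\|^2>y)\le2e^{-cy}$ for $0<y\le k$ [14].
- **(F4)** For a fixed orthogonal projection $\Pi$, the variable $\|\Pi\epsilon\|-\varepsilon\sqrt{\operatorname{rank}\Pi}$ has bounded sub-Gaussian norm [23, Theorem 6.3.2].

We set $\sigma'=0$ where $\sigma$ is not differentiable; almost surely, no $w_l\cdot z$ is such a point. Events that quantify over $f\in\mathcal F$ are projections of Borel sets, so they are measurable after completion.

## B Useful Lemmas

**Lemma B.1.** *We have $G=G_{\rm low}+G_{\rm high}+p^{-1/2}F$, where the first two terms do not depend on $W$ and the following hold.*

*(i) $G_{\rm low}(\cdot,z)$ is a polynomial of degree at most $\ell_-$. Hence, for any fixed tuple, the vectors $(G_{\rm low}(x,z_j))_j$ span a space of dimension at most $q$ as $x$ varies.*

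*(ii) With $G_0(x,z)=(\hat x\cdot z)^{\ell-1}\hat x$,*
$$\|d^{\ell/2}G_{\rm high}-\ell a_\ell G_0\|\le Cd^{-1/2}|\hat x\cdot z|^\ell,\qquad d^{\ell/2}\|G_{\rm high}\|\le C|\hat x\cdot z|^{\ell-1}.$$

*(iii) $F=\Sigma[\psi]$, where*
$$\psi=\sigma(w\cdot x)\sigma'(w\cdot z)\,w\quad\text{(RF)},\qquad\psi=\sigma(w\cdot x)\big[\sigma(w\cdot z)\hat x+(\hat x\cdot z)\sigma'(w\cdot z)w\big]\quad\text{(NTK)}.$$
*Each moment of $\|F\|$ is bounded. For every $z$ and $0<y\le k$, we have $\mathbb P_W(\mathbb E_x\|F(x,z)\|^2>y)\le2e^{-cy}$.*

*Proof.* Differentiating $K(x,z)=t^rk^{-1}\sum_l\sigma(w_l\cdot x)\sigma(w_l\cdot z)$ gives $G=\mathbb E_WG+p^{-1/2}\Sigma[\psi]$. To compute the mean, split $w$ into its components along $z$ and orthogonal to $z$, and integrate by parts in the latter. Writing $\nu_j$ for the Hermite coefficients of $u\sigma'(u)$, we get
$$\mathbb E_w[\sigma(w\cdot x)\sigma'(w\cdot z)w]=\frac{x-tz}d\sum_jj\mu_j^2t^{j-1}+\frac zd\sum_j\mu_j\nu_jt^j .$$
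In both models it follows that
$$\mathbb E_WG=\frac1d\sum_{n\ge r}\big(na_nt^{n-1}x+a_n't^nz\big),\qquad a'_{j+r}=\mu_j\nu_j-j\mu_j^2.\tag{B.1}$$
Since $\sigma'$ is bounded, $\sum_n(na_n+|a_n'|)<\infty$. Also, $a_n'=0$ whenever $a_n=0$. Let $G_{\rm low}$ collect the terms with $n<\ell$, and let $G_{\rm high}$ collect the others. Then (i) holds, because polynomials of degree at most $\ell_-$ form a space of dimension at most $q$. Claim (ii) follows from $|t|\le1$ and $\sqrt d\,t=\hat x\cdot z$.

The moment bounds in (iii) follow from (F1) and (F3). For the tail bound, apply (F3) in $L^2(P_X;\mathbb R^d)$, using $(\mathbb E_x\|\psi\|^2)^{1/2}\le C(1+\|w\|^2+(w\cdot z)^2)$. ∎

**Lemma B.2.** *Let $\psi,\chi$ take values in a Hilbert space and have finite fourth moments. Let $\tilde\psi,\tilde\chi$ be their centered versions, and let $w'$ be an independent copy of $w$. Then $\langle\Sigma[\psi],\Sigma[\chi]\rangle$ has mean $\mathbb E\langle\tilde\psi,\tilde\chi\rangle$ and variance at most*
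$$k^{-1}\,\mathbb E\langle\tilde\psi(w),\tilde\chi(w)\rangle^2+2\,\mathbb E\langle\psi(w),\chi(w')\rangle^2.$$

*Proof.* Expand the inner product as $k^{-1}\sum_{l,l'}\langle\tilde\psi(w_l),\tilde\chi(w_{l'})\rangle$. Two terms are uncorrelated unless they have the same index set $\{l,l'\}$. The diagonal terms give the first summand. The others give the second, since centering in $w$ and in $w'$ does not increase the $L^2$ norm. ∎

The next lemma uses a regularized form of the negative second moment identity of [15].

**Lemma B.3.** *Fix $W$ and $Z$, and write $\xi_i=\xi_Z(x_i)$. Then $\Delta_m(Z)$ is non-decreasing in $m$, and*
$$\Delta_m(Z)\le\mathbb E_X\frac b{b+\operatorname{dist}(\xi_1,\operatorname{span}(\xi_2,\dots,\xi_m))^2}.$$
*If $Z$ is good, then with probability at least $1-e^{-2\eta^2m}$ at most $2\eta m$ eigenvalues of $H_{Z,m}$ are below $b$.*

*Proof.* By exchangeability, $\Delta_m=b\,\mathbb E[(H_{Z,m}+bI)^{-1}]_{11}$. The Schur complement formula gives
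$$\frac1{[(H_{Z,m}+bI)^{-1}]_{11}}=b+\min_{v\in\mathbb R^{m-1}}\Big(\Big\|\xi_1-\sum_{i\ge2}v_i\xi_i\Big\|^2+b\|v\|^2\Big),$$
which proves the first two claims. The number of eigenvalues below $b$ has mean at most $2m\Delta_m\le\eta m$. By interlacing, it changes by at most one when one sample is replaced. McDiarmid's inequality [3] gives the last claim. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2

Write $J=J_Z$ and $B=K^+J$. The columns of $J$ lie in the range of the feature matrix, which is the range of $K$. Hence $J=KB$. For $f\in\mathcal F$ with coefficients $\alpha$, this gives
$$\frac D{d|I|}\sum_{j\in I}\mathcal S_f(z_j)^2=\|J^\top\alpha\|^2=\|B^\top f(X)\|^2\ge s_n(B)^2\,\|\Pi_nf(X)\|^2,\tag{C.1}$$
where $\Pi_n$ projects onto the top $n$ left singular vectors of $B$. When $\operatorname{tr}K\le C_1N$, we also have
$$s_{i+n-1}(J)\le s_i(K)\,s_n(B)\le\frac{C_1N}i\,s_n(B).\tag{C.2}$$

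The projection $\Pi_n$ does not depend on $\epsilon$. The vectors in its range that are orthogonal to $g(X)$ form a subspace of dimension at least $n-1$. Applying (F4) to this subspace, we obtain
$$\mathbb P_\epsilon\big(\|\Pi_nY\|<\varepsilon\sqrt{n-1}-y\big)\le2e^{-cy^2}.\tag{C.3}$$
If $s_n(B)>0$, the range of $\Pi_n$ lies in that of $K$, so $\Pi_nf^*(X)=\Pi_nY$. Thus $f^*$ can be treated below as though it had zero training error.

**(a)** By Lemma B.3, outside an event of probability $e^{-cN}$, at least $(1-2\eta)N$ singular values of $J$ are at least $\sqrt b$. Take $i=\lfloor\eta N\rfloor+1$ in (C.2). This gives $s_n(B)\ge\eta\sqrt b/C_1$ for some $n\ge(1-3\eta)N$.

By (C.3), outside an event of probability $Ce^{-cN}$, we have $\|\Pi_nY\|^2\ge(1-4\eta)\varepsilon^2N$. Since $4\eta=\gamma/2$,
$$\|\Pi_nf(X)\|\ge\varepsilon\sqrt N\big(\sqrt{1-\gamma/2}-\sqrt{1-\gamma}\big)\ge\gamma\varepsilon\sqrt N/4 .$$
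The claim follows from (C.1).

**(b)** Form $\lfloor N/m\rfloor\ge N/(2m)$ disjoint blocks of $m$ rows of $J$. By Lemma B.3 and Markov's inequality, outside an event of probability $2e^{-cm}$, at least half of the blocks have $3m/4$ or more singular values that are at least $\sqrt b$.

In each such block, the squared distances of the rows from any subspace of dimension $\lfloor m/4\rfloor$ sum to at least $bm/2$. Summing over these blocks gives
$$\sum_{i>\lfloor m/4\rfloor}s_i(J)^2\ge bN/8 .$$
As $J$ has at most $C_1m$ columns, $s_{\lfloor m/4\rfloor+1}(J)^2\ge cN/m$. Now (C.2) with $i=\lfloor m/8\rfloor+1$ gives $s_n(B)^2\ge cm/N$ for some $n\ge m/8$.

By (C.3), outside an event of probability $Ce^{-cm}$, we have $\|\Pi_nY\|\ge\varepsilon\sqrt m/4$. Hence $\|\Pi_nf(X)\|\ge\varepsilon\sqrt m/8$, and (C.1) concludes the proof. ∎

### C.2 Proof of Theorem 3

Here $D=d^\ell$. Put $\Lambda=p/d^\ell\le k$, $\beta=\eta/26$ and $m'=m+\lceil q/\beta\rceil$. By (4.2), $m'\le Cm$. By Lemma B.3, it suffices to bound $\Delta_{m'}(Z)$, so we work with $m'$ samples $x_i$.

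**The leading term.** Let $\xi^0_Z(x)=M^{-1/2}(G_0(x,z_j))_{j\le M}$. Let $H^0_Z$ be the Gram matrix of the vectors $\xi_Z^0(x_i)$, and let $\bar H=\mathbb E_ZH^0_Z$. Denote by $Q$ the second moment matrix of $z^{\otimes(\ell-1)}$, which has size $d^{\ell-1}$. Then
$$\bar H_{ii'}=\langle\hat x_i^{\otimes\ell},(Q\otimes I)\,\hat x_{i'}^{\otimes\ell}\rangle .$$
Let $\Pi$ project onto the eigenvectors of $Q$ with eigenvalue below $\beta$. Since $Q\succeq\beta(I-\Pi)$, we have $\bar H\succeq\beta(T-R)$, where
$$T_{ii'}=(\hat x_i\cdot\hat x_{i'})^\ell,\qquad R_{ii'}=\langle\hat x_i^{\otimes\ell},(\Pi\otimes I)\hat x_{i'}^{\otimes\ell}\rangle .$$
The matrix $R$ is positive semidefinite. Because $x$ and $z$ have the same law,
$$\mathbb E\operatorname{tr}R=m'd^{1-\ell}\operatorname{tr}(\Pi Q)\le\beta m'.$$
By (F1) and the independence of the $z_j$,
$$\mathbb E\|T-I\|_F^2\le\frac{Cm'^2}{d^\ell},\qquad\mathbb E\|H^0_Z-\bar H\|_F^2\le\frac CM\Big(m'+\frac{m'^2}d\Big).$$

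Now $H_Z^0\succeq\beta I+\beta(T-I)-\beta R+(H_Z^0-\bar H)$. So the number $\mathsf n(Z)$ of eigenvalues of $H^0_Z$ below $\beta/4$ satisfies
$$\mathsf n(Z)\le16\|T-I\|_F^2+4\operatorname{tr}R+16\beta^{-2}\|H^0_Z-\bar H\|_F^2 .$$
For $c_0$ small and $C_0$ large, its expectation is at most $5\beta m'$. Therefore the set $\mathcal G$ of tuples on the sphere with $\mathbb E_X\mathsf n(Z)\le10\beta m'$ has probability at least $1/2$.

**Most tuples are close to $\mathcal G$.** Let $\beta'\in(0,1)$ be a small constant, chosen below. Put
$$\varrho(Z)=\inf_{Z'\in\mathcal G}\sum_j\|z_j-z'_j\|.$$
Given the preceding points, the $j$-th Doob martingale increment of $\varrho$ is a centered 1-Lipschitz function of $z_j$. By Assumption 1 it is conditionally sub-Gaussian, so $\mathbb P(|\varrho-\mathbb E\varrho|>y)\le2e^{-cy^2/M}$.

As $\varrho$ vanishes on $\mathcal G$, we get $\mathbb E\varrho\le C\sqrt M$. For large $d$, it follows that $\varrho(Z)<\beta'M\sqrt d$ outside an event of probability $2e^{-c\beta'^2Md}$. The sphere has diameter $2\sqrt d$, so in that case some $Z'\in\mathcal G$ has $\sum_j\|z_j-z_j'\|^2\le2\beta'Md$.

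By (F1) and Hölder's inequality, $\mathbb E_x\|G_0(x,z)-G_0(x,z')\|^2\le C\|z-z'\|^2/d$. Consequently,
$$\mathbb E_x\|\xi^0_Z(x)-\xi^0_{Z'}(x)\|^2\le C\beta'.\tag{C.4}$$

**The fluctuation is small at most points.** Call $z$ *quiet* if $\mathbb E_x\|F(x,z)\|^2\le\beta'\Lambda$. By Lemma B.1(iii) and Markov's inequality, with probability at least $1-2e^{-c\beta'\Lambda}$ over $W$,
$$\mathbb P_z(z\text{ is not quiet})\le e^{-c\beta'\Lambda}.$$
For such $W$, at most $\beta'M$ of the $z_j$ fail to be quiet, outside an event of probability $2^Me^{-c\beta'^2\Lambda M}$.

**Conclusion.** Suppose that $Z$ avoids both exceptional events. In $\xi_Z$, replace by zero the blocks of the points that are not quiet. This can only decrease the Gram matrix in the semidefinite order. By Lemma B.1, (C.4) and the bound $\sup_z\mathbb E_x\|G_0(x,z)\|^2\le C$, the resulting vector is
$$\ell a_\ell\,\xi^0_{Z'}(x)+v(x)+e(x).$$
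Here $v(x)$ lies in a fixed space of dimension at most $q$, and $\mathbb E_x\|e(x)\|^2\le C(\beta'+1/d)$.

Let $b'=(\ell a_\ell)^2\beta/16$. By Weyl's inequality for singular values, the number of eigenvalues of $H_{Z,m'}$ below $b'$ is at most
$$\mathsf n(Z')+q+\frac1{b'}\sum_{i\le m'}\|e(x_i)\|^2 .$$
For $\beta'$ small and $d$ large, its expectation over $X$ is at most $12\beta m'$. With $b=\beta b'$, we conclude that $\Delta_{m'}(Z)\le13\beta=\eta/2$. If $C_*$ is large, the two exceptional events have total probability at most $e^{-cn_0M}$. ∎

### C.3 Proof of Theorem 4

We may assume that $k>C_*$. Then $n:=\ell-r\ge1$, since $\ell=r=1$ would force $k\le C_*$. Put $\widehat G=\sqrt p\,G_{\rm high}+F$. Define the test vector
$$\zeta(x,z)=\Sigma[\chi],\qquad\chi(w;x,z)=h_n(w\cdot x)\,h_{\ell-1}(w\cdot z)\,v,$$
where $v=w$ for RF and $v=\hat x$ for NTK. Let $\kappa=\sqrt\ell\mu_n^2$ for RF and $\kappa=\mu_n^2$ for NTK, so that $\kappa>0$. Finally, set
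$$u(x,z)=\langle\widehat G(x,z),\zeta(x,z)\rangle-\kappa,\qquad\Psi(z,z')=\big\|\mathbb E_x\,\zeta(x,z)\zeta(x,z')^\top\big\|_F^2 .$$

**Lemma C.1.** *With expectations taken over $W$ as well, the following hold.*

*(i) $\mathbb E\|\widehat G\|^4+\mathbb E\|\zeta\|^4\le C$.*

*(ii) $\mathbb E\Psi(z,z')\le C/p$ and $\mathbb E\Psi(z,z)\le C(1/d+1/p)$.*

*(iii) $\mathbb E\,|\mathbb E_xu(x,z)u(x,z')|\to0$ as $\min(d,k)\to\infty$.*

*Proof.* Since $p\le C_*d^\ell$, Lemma B.1(ii) shows that each moment of $\sqrt p\,\|G_{\rm high}\|$ is bounded. Together with (F3), this gives (i).

**(ii)** Expanding the Frobenius norm gives
$$\mathbb E\Psi(z,z')=\mathbb E\big(\mathbb E_z\langle\zeta(x,z),\zeta(x',z)\rangle\big)^2,\qquad\mathbb E\Psi(z,z)=\mathbb E\langle\zeta(x,z),\zeta(x',z)\rangle^2 .$$
For the first expression, apply Lemma B.2 in $L^2(P_X;\mathbb R^d)$ given $x,x'$. For the second, apply it in $\mathbb R^d$ given $x,x',z$. There are three terms to bound.

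*The mean.* Fix $x,x',z$. Let $\chi'=\chi(w;x',z)$ and $e=\mathbb E_w\chi'$, so that $\|e\|\le C$. Let $\partial$ be the derivative in $w$ along $x/d$. Gaussian integration by parts gives
$$\mathbb E_w\langle\chi,\chi'-e\rangle=(n!)^{-1/2}\,\mathbb E_w\partial^nB,\qquad B(w)=h_{\ell-1}(w\cdot z)\langle v,\chi'-e\rangle .$$
Put $\tau=|t(x,z)|+|t(x,x')|+d^{-1/2}$.

For RF, $B$ is a fixed polynomial in $w\cdot z$, $w\cdot x'$, $w\cdot e$ and $\|w\|^2$. The first derivatives of these four quantities are $t(x,z)$, $t(x,x')$, $x\cdot e/d$ and $2w\cdot x/d$. Their only non-zero higher derivative is $\partial^2\|w\|^2=2/d$. So each derivative contributes a factor $O(\tau)$, and the mean is $O(\tau^\ell)$.

For NTK, $B$ is $t(x,x')$ times a polynomial in $w\cdot z$ and $w\cdot x'$ with bounded coefficients. Since $n=\ell-1$, the mean is again $O(\tau^\ell)$. By (F1), in both models the squared mean contributes at most $Cd^{-\ell}$.

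*The first variance term.* For RF it is at most $C/k$. For NTK it carries the extra factor $t(x,x')^2$. In both cases its expectation is at most $C/p$.

*The second variance term.* Write $v'=w'$ for RF and $v'=\hat x'$ for NTK. Then $\|\langle v,v'\rangle\|_{L^6}\le Cd^{-1/2}$. For $\Psi(z,z)$, Hölder's inequality bounds the term by $C/d$. For $\Psi(z,z')$, the term is
$$2\,\mathbb E\big[h_n(w\cdot x)^2h_n(w'\cdot x')^2\langle v,v'\rangle^2\,\Gamma^2\big],\qquad\Gamma=\mathbb E_z\,h_{\ell-1}(w\cdot z)h_{\ell-1}(w'\cdot z).$$
Here $\Gamma$ is a polynomial of bounded degree in $(w,w')$. By (F2),
$$\|\Gamma\|_{L^6}^2\le C\,\mathbb E\Gamma^2=C\,\mathbb E\,t(z,z')^{2\ell-2}\le Cd^{1-\ell}.$$
Hölder's inequality now bounds the term by $Cd^{-\ell}$. As $d^{-\ell}\le C_*/p$, claim (ii) follows.

**(iii), RF.** We show that $\mathbb Eu^2\to0$, which suffices by the Cauchy–Schwarz inequality. Both $\psi$ and $\chi$ are scalar multiples of $w$, and the scalars have bounded moments. Hence $\mathbb E_w\langle y,\chi\rangle^2\le C\|y\|^2/d$ for any fixed vector $y$. This has three consequences:

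- $\mathbb E\langle\sqrt pG_{\rm high},\zeta\rangle^2\le C/d$;
- $\|\mathbb E_w\chi\|\le Cd^{-1/2}$;
- by Lemma B.2, $\operatorname{Var}_W\langle F,\zeta\rangle\le C(1/k+1/d)$.

Since $\|w\|^2-1$ has $L^2$ norm $O(d^{-1/2})$, (F2) gives
$$\mathbb E_W\langle F,\zeta\rangle=\mathbb E_w\big[(\sigma h_\ell)(w\cdot x)\,(\sigma'h_{\ell-1})(w\cdot z)\big]+O(d^{-1/2})=\mu_\ell\cdot\sqrt\ell\mu_\ell+O(|t|+d^{-1/2}).$$
Thus $\mathbb Eu^2\le C(1/k+1/d)$.

**(iii), NTK.** Let $e$ range over the four pairs in $\{x,x'\}\times\{z,z'\}$. Then
$$\mathbb E\big(\mathbb E_xu(x,z)u(x,z')\big)^2=\mathbb E\prod_eu(e).$$
Condition on the four points, and now let $\tau$ be the largest of their six correlations $|t(\cdot,\cdot)|$. For $e=(x,z)$, we can write $u(e)=(y_e+U_e)V_e-\kappa$, where $y_e=\sqrt p\langle G_{\rm high},\hat x\rangle$ is deterministic and
$$U_e=\Sigma\big[\sigma(w\cdot x)\sigma(w\cdot z)+t\,(w\cdot x)\sigma(w\cdot x)\sigma'(w\cdot z)\big],\qquad V_e=\Sigma\big[h_n(w\cdot x)h_n(w\cdot z)\big].$$

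Expand the sums over neurons. Up to $O(k^{-1/2})$, each joint moment of order at most 8 of $(U_e,V_e)_e$ equals that of a centered Gaussian vector with the same covariance.

This covariance changes by $O(\tau)$ if we drop the second summand in $U_e$ and replace $w\cdot x,w\cdot x',w\cdot z,w\cdot z'$ by independent standard Gaussians. Indeed, the two Gaussian 4-vectors can be coupled at distance $O(\tau)$ in each $L^s$, while $\sigma$ is Lipschitz and $h_n$ is a polynomial.

After this replacement, the fact that $\mathbb Eh_n(\rho)=0$ gives
$$\operatorname{Cov}(V_e,V_{e'})=\mathbf 1_{e=e'},\qquad\operatorname{Cov}(U_e,V_{e'})=\kappa\mathbf 1_{e=e'}.$$
For a Gaussian vector with this covariance, the $V_e$ are i.i.d. standard and independent of $(U_e-\kappa V_e)_e$. Conditionally on the latter, the four factors
$$(y_e+U_e)V_e-\kappa=(y_e+U_e-\kappa V_e)V_e+\kappa(V_e^2-1)$$
are independent and centered. Their product therefore has mean zero.

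Gaussian moments are polynomials in the covariance, so
$$\Big|\mathbb E_W\prod_eu(e)\Big|\le C(\tau+k^{-1/2})\prod_e(1+|y_e|).$$
The right-hand side has expectation $O(d^{-1/2}+k^{-1/2})$. ∎

*Proof of Theorem 4.* Consider the non-negative averages
$$E_1=\frac1M\sum_j\mathbb E_x\big(\|\widehat G(x,z_j)\|^2+\|\zeta(x,z_j)\|^2\big),$$
$$E_2=\frac1{M^2}\sum_{j,j'}|\mathbb E_xu(x,z_j)u(x,z_{j'})|,\qquad E_3=\frac m{M^2}\sum_{j,j'}\Psi(z_j,z_{j'}).$$
By Lemma C.1 and (4.2),
$$\mathbb EE_1\le C,\qquad\mathbb EE_2\le C/C_0+o(1),\qquad\mathbb EE_3\le C(c_0+1/C_0),$$
where $C$ does not depend on $c_0$ or $C_0$.

The event that $E_i\le(24/\delta)\mathbb EE_i$ for $i=1,2,3$ has probability at least $1-\delta/8$. So, with probability at least $1-\delta/2$ over $W$, its conditional probability is at least $3/4$. Fix $W$ and $Z$ in this event.

Let $I$ index a sub-tuple with $|I|\ge\delta M/2$. Write $\widehat G_I(x)=|I|^{-1/2}(\widehat G(x,z_j))_{j\in I}$, and define $\zeta_I$ likewise. Let $\mathcal V$ be any subspace of dimension at most $m+q\le(1+A)m$, with projection $\Pi_{\mathcal V}$. Because the summands of each $E_i$ are non-negative,
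$$\mathbb E_x\big(\|\widehat G_I\|^2+\|\zeta_I\|^2\big)\le\frac{2E_1}\delta,\qquad\mathbb E_x\big(\langle\widehat G_I,\zeta_I\rangle-\kappa\big)^2\le\frac{4E_2}{\delta^2},$$
$$\mathbb E_x\|\Pi_{\mathcal V}\zeta_I\|^2\le\|\Pi_{\mathcal V}\|_F\,\|\mathbb E_x\zeta_I\zeta_I^\top\|_F\le\frac2\delta\sqrt{(1+A)E_3}.$$

First choose a constant $L$ such that $\|\widehat G_I\|,\|\zeta_I\|\le L$ with probability at least $1-\eta/8$ over $x$. Then choose $c_0$ small, and $C_0$ and $\min(d,k)$ large, so that with probability at least $1-\eta/8$ both
$$\langle\widehat G_I,\zeta_I\rangle\ge3\kappa/4\qquad\text{and}\qquad\|\Pi_{\mathcal V}\zeta_I\|\le\kappa/(4L).$$
On the intersection of these events,
$$L\operatorname{dist}(\widehat G_I,\mathcal V)\ge\langle\widehat G_I,\zeta_I-\Pi_{\mathcal V}\zeta_I\rangle\ge\kappa/2 .$$

Apply this to $x=x_1$, conditionally on $x_2,\dots,x_m$. Take $\mathcal V$ to be spanned by $\widehat G_I(x_2),\dots,\widehat G_I(x_m)$ and the space in Lemma B.1(i). Modulo the latter space, the rows $\xi_i$ of the sub-tuple equal $\sqrt{D/p}\,\widehat G_I(x_i)$, and $D/p\ge1/C_*$. Hence, with probability at least $1-\eta/4$,
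$$\operatorname{dist}(\xi_1,\operatorname{span}(\xi_2,\dots,\xi_m))^2\ge\frac{\kappa^2}{4L^2C_*}.$$
By Lemma B.3, the sub-tuple is good for $b=\eta\kappa^2/(16L^2C_*)$. ∎

### C.4 Proof of Theorem 1

**Choice of parameters.** We argue by induction over the active degrees, separately for the statement with fixed $\delta$ and for the exponential statement. If $\ell_-\ge1$, let $c_0^-\le1$ be the constant $c_0$ for that degree. Otherwise, let $c_0^-=1$. Put $A=2/c_0^-$.

We take $c_0\le c_0^-$ small enough for Theorem 3 and, when $\delta$ is fixed, for Theorem 4. Both theorems remain valid when $c_0$ is decreased.

In case (a), set $m=N$. If $\ell_-\ge1$ and $N\le c_0^-d^{\ell_-}$, then the result for $\ell_-$ applies and gives a stronger bound. So we may assume that $q\le Am$.

In case (b), set $m=\lfloor c_0d^\ell\rfloor\le N$. For large $d$ we have $q\le2d^{\ell-1}\le m$ and $Md\le Cm$.

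Thus (4.2) holds in both cases. The lower bounds of Theorem 2 become $cNd/D$ and $cd^{\ell+1}/N$, respectively.

Given $X$, the quantity $\operatorname{tr}K/N$ is an average of $k$ i.i.d. variables with bounded sub-exponential norm. Hence $\operatorname{tr}K\le C_1N$ outside an event of probability $2e^{-ck}$.

Say that $f$ is *flat* at $z$ if $\mathcal S_f(z)^2$ is below the lower bound of Theorem 2. Let $\mathcal B$ be the event that $\operatorname{tr}K\le C_1N$ and that some predictor covered by the statement is flat on a set of $P_X$-measure greater than $\delta$. It remains to bound $\mathbb P(\mathcal B)$. Draw $Z$ independently of $(W,X,\epsilon)$.

**Wide models, $p\ge C_*d^\ell$.** Put $n_*=\min(N,d,p/d^\ell)$ and $\delta=e^{-c'n_*}$. In both cases (a) and (b), we have $n_*M\le Cm$ and $n_*\le k$. Fix $W$ as in Theorem 3.

On $\mathcal B$, with probability at least $\delta^M$ over $Z$, one predictor is flat at all the $z_j$. When this happens, either $Z$ is not good or the exceptional event of Theorem 2 occurs. By Fubini's theorem,
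$$\delta^M\,\mathbb P(\mathcal B\mid W)\le e^{-cn_*M}+Ce^{-cm}\le Ce^{-c''n_*M}.$$
For $c'\le c''/2$, this gives $\mathbb P(\mathcal B\mid W)\le Ce^{-c''n_*/2}$.

Adding the exceptional probabilities for $W$ and for $\operatorname{tr}K$ gives a total of at most $Ce^{-cn_*}$. This is at most $\delta$ if $c'$ is small and $n_*$ is large, which proves the exponential statement. After enlarging $C_*$, the same argument covers fixed $\delta$ for $p\ge C_*d^\ell$.

**Narrow models, $p\le C_*d^\ell$.** Here $\delta$ is fixed. Fix $W$ as in Theorem 4.

On $\mathcal B$, Chebyshev's inequality and $M\ge8/\delta$ show that one predictor is flat at $\delta M/2$ or more of the $z_j$, with probability at least $1/2$ over $Z$. By Theorem 4, it is therefore flat on a whole good sub-tuple with probability at least $1/4$.

Fubini's theorem, Theorem 2 and a union bound over sub-tuples give
$$\tfrac14\,\mathbb P(\mathcal B\mid W)\le2^M\,Ce^{-cm}.$$
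As $\min(N,d)\to\infty$, we have $m\to\infty$ and $M/m\to0$, so the right-hand side tends to zero. The total failure probability is $\delta/2+o(1)\le\delta$. ∎

## D Proofs of the Upper Bounds

### D.1 Proof of Theorem 5

By (F2), $\mathbb E_WK(x,z)=\sum_na_nt^n$. Let $K_{\rm low}$ be the $N\times N$ matrix formed by the terms with $n<\ell$, and put $a=\sum_{n\ge\ell}a_n>0$. Since $\operatorname{Var}_WK(x,z)\le Ct^{2r}/k$, (F1) gives
$$\mathbb E\|K-K_{\rm low}-aI\|_F^2\le C\big(N/k+N^2/p+N^2/d^\ell\big).$$

Let $\Pi$ project onto the vectors of $\mathbb R^N$ that are orthogonal to the evaluations on $X$ of all polynomials of degree at most $\ell_-$. Its kernel has dimension at most $q$. Choose $\alpha=\Pi\epsilon/a$. Then $K_{\rm low}\alpha=0$, so
$$f(X)-Y=(K-K_{\rm low}-aI)\alpha-(I-\Pi)\epsilon .$$
For any matrix $B$ independent of $\epsilon$, we have $\mathbb E_\epsilon\|B\Pi\epsilon\|^2\le\varepsilon^2\|B\|_F^2$. Also, $\mathbb E\|(I-\Pi)\epsilon\|^2\le\varepsilon^2q$. This proves the bound on the training error.

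Likewise, $\sum_i\alpha_iG_{\rm low}(x_i,z)=0$. By Lemma B.1,
$$\mathbb E\|\nabla f(z)\|^2\le CN\,\mathbb E\|G_{\rm high}+p^{-1/2}F\|^2\le CN/D .$$

For the second predictor, put $n=\ell-r$ and
$$f(z)=\sum_i\epsilon_iK'(x_i,z),\qquad K'(x,z)=\frac{t^r}{k\mu_n}\sum_lh_n(w_l\cdot x)\,\sigma(w_l\cdot z).$$
This is a linear function of $\Phi(z)$. We have $\mathbb E_WK'=t^\ell$, so $\mathbb E\|K'-I\|_F^2\le C(N/k+N^2/D)$ on the training inputs. The computation leading to (B.1) leaves only the term of degree $\ell$ in $\mathbb E_W\nabla_zK'$, and the fluctuation has second moment $O(1/p)$. Hence $\mathbb E\|\nabla_zK'\|^2\le C/D$. Averaging over $\epsilon$ gives both bounds. ∎

### D.2 Proof of Theorem 6

Let $\omega=1+\sqrt{k/d}$ and $\nu=\mathbb E_x\sigma(Wx)$. By (F1), the map $w\mapsto\mathbb E_x\sigma(w\cdot x)$ is $C$-Lipschitz, and its mean is $\mathbb E\phi'(\rho)=0$. So the entries of $\nu$ are i.i.d. with sub-Gaussian norm $O(d^{-1/2})$. By Bernstein's inequality and [23, Theorem 4.4.5], outside an event of probability $4e^{-cd}$,
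$$\|W\|_{\rm op}+\|\nu\|\le C\omega .\tag{D.1}$$

The next lemma follows the approach of [4].

**Lemma D.1.** *With the probability stated in Theorem 6, $\lambda_{\min}(K)\ge c$.*

*Proof.* We use the following case of [2, Theorem 3.2]. Let $u_1,\dots,u_N\in\mathbb R^p$ be independent and centered, with one-dimensional marginals of sub-exponential norm at most $L$, where $L\ge1$. Let $\beta\in(0,1/4)$ satisfy $N\log^2(2/\beta)\le\beta^2p$. Then the off-diagonal part of their Gram matrix has operator norm at most $CL^2\beta p$, except with probability $e^{-c\sqrt N}+\mathbb P(\max_i\|u_i\|\ge L\sqrt p)$.

We may assume that $k$ and $d$ are large, since otherwise the probability bound is vacuous.

Suppose first that $k\le d$, and fix $W$ satisfying (D.1). Write $y=\sigma(Wx)$, $v(x)=y\otimes x$ and $\bar v=\mathbb E_xv(x)$. For a matrix $T$ with $\|T\|_F=1$,
$$\langle T,v(x)\rangle=(y-\nu)^\top Tx+\nu^\top Tx .$$
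The vector $(y-\nu,x)$ is centered and Lipschitz concentrated. By the Hanson–Wright inequality of [1], a centered quadratic form in such a vector has sub-exponential norm at most $C$ times the Frobenius norm of its matrix. Hence the marginals of $v(x)-\bar v$ have bounded sub-exponential norm. Moreover,
$$\|\bar v\|\le\sqrt k\,\|\mathbb E_x(y-\nu)x^\top\|_{\rm op}\le C\sqrt k .$$

Let $u_i$ be the projection of $v(x_i)$ orthogonally to $\bar v$. These vectors are centered, their marginals satisfy the same bound, and $pK$ dominates their Gram matrix.

The removed component has squared norm at most $Cd$, except with probability $2e^{-c\sqrt d}$. Bernstein's inequality over $W$ gives $\|v(x_i)\|^2=d\|\sigma(Wx_i)\|^2\in[cp,Cp]$, except with probability $2e^{-ck}$. Thus $\|u_i\|^2\in[cp,Cp]$ for all $i$, except with joint probability $CNe^{-c\min(k,\sqrt d)}$. Apply the quoted result given $W$, with $\beta$ a small constant, and average over $W$. This proves the claim for $k\le d$.

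If $k>d$, form $\lfloor k/d\rfloor$ disjoint groups of $d$ neurons, with normalized kernels $K^{(j)}$. Then $K\succeq(d/k)\sum_jK^{(j)}$. Since $N\le cd^2$, the first case applies to each group. By Markov's inequality, at least half of the groups have $\lambda_{\min}(K^{(j)})\ge c$, at the cost of doubling the failure probability. Hence $\lambda_{\min}(K)\ge c/4$. ∎

*Proof of Theorem 6.* Work on the events of (D.1) and Lemma D.1. Write $f^*(z)=p^{-1/2}\sigma(Wz)^\top\Theta z$, with $\Theta\in\mathbb R^{k\times d}$. Then $\|\Theta\|_F^2=Y^\top K^{-1}Y\le C\|Y\|^2$, and
$$\mathcal S_{f^*}(z)=k^{-1/2}\big\|\Theta^\top\sigma(Wz)+W^\top\operatorname{diag}(\sigma'(Wz))\,\Theta z\big\|\le k^{-1/2}\big(\|\Theta^\top\sigma(Wz)\|+C\omega\|\Theta z\|\big).$$
By Assumption 1 and (D.1), the vector $\sigma(Wz)$ has sub-Gaussian norm at most $C\omega$. Summing over coordinates, $\|\Theta^\top\sigma(Wz)\|^2$ has sub-exponential norm at most $C\omega^2\|\Theta\|_F^2$. In the same way, $\|\Theta z\|^2$ has sub-exponential norm at most $C\|\Theta\|_F^2$.

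Therefore $\mathcal S_{f^*}(z)\le Cs\,\omega k^{-1/2}\|Y\|$ with probability at least $1-4e^{-s^2}$ over $z$. Since $\omega k^{-1/2}=k^{-1/2}+d^{-1/2}$, the theorem follows. ∎
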